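# LIMIT LAWS FOR PLUG IN AND JACKKNIFE ESTIMATES OF DISPERSION UNDER CONVEX LIPSCHITZ LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limits of two standard estimates of the dispersion of a multivariate M-estimate, including cases where they are inconsistent. The loss is convex and Lipschitz, the regressors are bounded, and the error density is positive and continuous with an integrable power bound. If the absolutely continuous part of the Hessian is nondegenerate, the residuals lying on the singular set of the loss converge to a determinantal point process. The probability that this process is empty is the ratio of the correct confidence volume to the plug in volume. The jackknife converges in law to a functional of a Poisson hyperplane process, provided the limiting problem has unique solutions, and along subsequences if the score has a lattice component. This covers regression quantiles with continuous covariates.

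*Key words and phrases:* $L_1$ median, regression quantiles, asymptotic dispersion, jackknife, determinantal process, Poisson hyperplanes, local limit theorem.

## 1. Introduction

Let $(Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(Y,Z)$, where $Y\in R^d$ and $Z$ is a $d\times p$ matrix. For a convex Lipschitz function $\rho$ on $R^d$, let $\theta$ minimize $M(t)=E[\rho(Y-Zt)-\rho(Y)]$ and let $\theta_n$ minimize

$$H_n(t)=\sum_{i=1}^n\rho(Y_i-Z_it).\tag{1.1}$$

Examples are the $L_1$ median, the median in any other norm, regression quantiles and Huber's estimates. Under mild conditions $n^{1/2}(\theta_n-\theta)$ is asymptotically $N(0,D)$, with $D$ of the form $A^{-1}BA^{-1}$. See Haberman (1989) and Niemiro (1992).

Bose and Chaudhuri (1993) found that $D$ is much easier to estimate for the $L_1$ median than for the univariate median. They split the sample, because the second derivative of the loss is singular and the residuals depend on $\theta_n$. Bose (1995) treated the full sample plug in estimate under inverse moment conditions, which keep the residuals away from the singularity. Möttönen et al. (2010) give a later account. For a general loss the residuals need not stay away, since the singular set attracts them. For regression quantiles $p$ residuals vanish (Koenker and Bassett (1978)), and Knight (2008) found the limit law of the corresponding covariates.

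The other standard estimate which needs no smoothing is the jackknife. Shao and Wu (1989) and Shao (1993) gave sufficient conditions for its consistency. For a univariate quantile it converges in law to $D(\chi^2_2/2)^2$; see Efron (1982) and Martin (1990). That result rests on spacings of order statistics, and we know of no counterpart with several parameters.

We describe the limits of both estimates. The second derivative of $\rho$ is a matrix valued measure. Write $A=A_{ac}+A_s$ for the contributions of its absolutely continuous and singular parts, and $A_\Sigma\le A_s$ for the contribution of the points where $\rho$ has no gradient. Under Assumptions A and B below we prove the following.

(a) If $A_{ac}$ is nonsingular, the number of residuals on the singular set has limiting generating function $\det(A_{ac}+sA_s)/\det A$. Their joint law converges in total variation, and the plug in estimate converges to $A_{ac}^{-1}BA_{ac}^{-1}$.

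(b) Under a uniqueness condition, and along subsequences in lattice cases, the jackknife with a fixed number of deletions has an explicit limit law. It is asymptotically independent of $n^{1/2}(\theta_n-\theta)$.

Without these extra conditions, the plug in estimate is consistent if and only if $A_s=0$, and the jackknife if and only if $A_\Sigma=0$.

The proof of (a) starts from a change of variables of the kind used by Skovgaard (1990) for smooth minimum contrast estimates. We use it only as a lower bound, which survives the passage to a nonsmooth loss and has total mass close to one. The proof of (b) adapts the Fourier proof of the local limit theorem (Stone (1965), Breiman (1968)).

## 2. Results and discussion

ASSUMPTION A. $\rho$ is convex and Lipschitz, and $Z$ is bounded.

By rescaling, we take the Lipschitz constant and the operator norm of $Z$ to be at most one. Let $\psi$ be a Borel selection of the subdifferential $\partial\rho$, let $\mu$ be the distributional Hessian of $\rho$, and put $\nu=\operatorname{tr}\mu$.

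Call $y$ *regular* if $\rho$ has a second order expansion at $y$, with Hessian $Q(y)$, and $y$ is a Lebesgue point of $Q$. Otherwise call $y$ *singular* and put $Q(y)=0$. Let $\Sigma$ be the set where $\rho$ is not differentiable.

We use four standard facts. For the first three see Evans and Gariepy (1992, Chapters 5 and 6), Anderson and Klee (1952) and Ambrosio et al. (2000, Chapter 3). For the last see Ambrosio et al. (2005, Lemma 5.5.3).

(F1) The singular points form a Lebesgue null set which carries the singular part of $\mu$. The absolutely continuous part has density $Q$.

(F2) For balls $B(y,r)$ we have $\nu(B(y,r))\le Cr^{d-1}$ and $\operatorname{diam}\partial\rho(B(y,r))\le Cr^{1-d}\nu(B(y,2r))$. The second bound combines Poincaré's inequality with the interior Lipschitz estimate for convex functions.

(F3) For $\nu$-almost every $y\in\Sigma$, $\partial\rho(y)$ is a segment. If $\alpha(y)$ is the difference of its endpoints, then on $\Sigma$ we have $\mu=\alpha\alpha^T|\alpha|^{-2}\nu$ and $\nu=|\alpha|\mathcal H^{d-1}$.

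(F4) The gradient of a convex function $H$ is one to one on the set where $\nabla^2H$ exists and is nonsingular. On that set the change of variables formula holds with Jacobian $\det\nabla^2H$.

Put $\omega(y)=(1+|y|)^{-d-\gamma}$ for some $\gamma>0$. By (F2), $\int\omega\,d\nu<\infty$.

ASSUMPTION B. Given $Z=z$, the error $Y-Z\theta$ has a density $f(y|z)$ which is positive, continuous in $y$ and at most $C\omega(y)$. The total mass $A$ of the matrix valued measure

$$\Lambda(dy,dz)=f(y|z)\,z^T\mu(dy)z\,P_Z(dz)$$

is nonsingular.

Let $A_{ac}$, $A_s$ and $A_\Sigma$ be the masses which $\Lambda$ gives to regular $y$, to singular $y$ and to $y\in\Sigma$. Write

$$X(t)=(Y-Zt,Z),\qquad g(y,z)=-z^T\psi(y),\qquad B=E[gg^T(X(\theta))].$$

Then $M$ is twice continuously differentiable, $\nabla M(t)=Eg(X(t))$ and $\nabla^2M(\theta)=A$. Since $f>0$, the laws of the $X(t)$ are mutually equivalent. So $Bv=0$ would make $M$ constant in direction $v$, and hence $B$ is nonsingular. By Niemiro (1992),

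$$\theta_n-\theta=-A^{-1}n^{-1}\sum_i g(X_i(\theta))+o_P(n^{-1/2}),\tag{2.1}$$

and $D=A^{-1}BA^{-1}$. The plug in estimate is $D_n=A_n^{-1}B_nA_n^{-1}$, where

$$A_n=n^{-1}\sum_i Z_i^TQ(Y_i-Z_i\theta_n)Z_i,\qquad B_n=n^{-1}\sum_i gg^T(X_i(\theta_n)).$$

Let $\Delta$ be the mixed discriminant, that is, the symmetric multilinear form in $p$ matrices with $\Delta(W,\ldots,W)=\det W$. It is nonnegative on positive semidefinite matrices. Hence

$$\pi(dx_1,\ldots,dx_p)=\Delta(\Lambda(dx_1),\ldots,\Lambda(dx_p))$$

is a positive measure of mass $\det A$. We call $p$ random points with joint law $\pi/\det A$ the *pivots*.

**THEOREM 2.1.** *Suppose Assumptions* A *and* B *hold and $A_{ac}$ is nonsingular.*

(a) *Let $N\subset R^d$ be a Borel set of Lebesgue measure zero. The point process of those $X_i(\theta_n)$ whose first component is in $N$ converges in total variation to the process of those pivots whose first component is in $N$. In particular, the number $K_n$ of singular residuals satisfies*

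$$Es^{K_n}\to\frac{\det(A_{ac}+sA_s)}{\det A},\qquad 0\le s\le1.\tag{2.2}$$

(b) *Let $q$ be any real Borel function with $E\int|q(y,Z)|\omega(y)dy<\infty$, and put $\bar q(t)=Eq(X(t))$. Then $n^{-1}\sum q(X_i(\theta_n))\to\bar q(\theta)$ in probability. If $q^2$ satisfies the same condition, then*

$$n^{-1}\sum_i\{q(X_i(\theta_n))-q(X_i(\theta))\}=\bar q(\theta_n)-\bar q(\theta)+o_P(n^{-1/2}).\tag{2.3}$$

(c) *$D_n\to D_{ac}=A_{ac}^{-1}BA_{ac}^{-1}$ in probability, and*

$$P(K_n=0)\to(\det D/\det D_{ac})^{1/2}.$$

We turn to the jackknife. Fix $k\ge1$, and let $\theta_{n,S}$ minimize (1.1) with the observations in $S$ deleted. All these minimizers exist with probability tending to one, and ties may be broken in any measurable way. The delete-$k$ jackknife estimate of $D$ is

$$J_n=\frac{n(n-k)}{k}\operatorname{Cov}_S(\theta_{n,S}),$$

where $S$ is uniform over the subsets of size $k$ and the sample is held fixed.

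Define a symmetric measure $\Pi$ on $R^p\setminus\{0\}$ by

$$\int\Phi\,d\Pi=E\int_\Sigma\{\Phi(Z^T\alpha)+\Phi(-Z^T\alpha)\}\,|\alpha|^{-2}f(y|Z)\,\nu(dy),$$

with the convention $\Phi(0)=0$. Let $\{(a_l,c_l)\}$ be a Poisson process on $R^p\times(0,\infty)$ with intensity $\Pi(da)\,dc$, and put

$$V(s)=\tfrac12s^T(A-A_\Sigma)s+\sum_l(a_l\cdot s-c_l)_+.\tag{2.4}$$

This convex function has a kink along each hyperplane $a_l\cdot s=c_l$.

By (F3), $\int aa^Td\Pi=2A_\Sigma$, so $EV(s)=\frac12s^TAs$ and $\operatorname{Var}V(s)\le C|s|^3$. Thus $r^{-2}V(rs)\to\frac12s^TAs$ in probability as $r\to\infty$, locally uniformly by convexity. Since $\min_{|s|=r}V(s)/r$ is nondecreasing in $r$, it tends to infinity almost surely. Therefore $V(s)-u\cdot s$ has a minimizer $\sigma(u)$ for every $u$.

Let $T$ be a sum of $k$ independent copies of $g(X(\theta))$. Holding $V$ fixed, put

$$J(V,u)=k^{-1}\operatorname{Cov}_T\,\sigma(u+T).$$

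Let $g_0$ be a point in the support of $g(X(\theta))$, and let $\Gamma$ be the closed group generated by the support of $g(X(\theta))-g_0$. Since $B$ is nonsingular, $R^p/\Gamma$ is compact. For a coset $\mathcal C$ of $\Gamma$, let $\ell_{\mathcal C}$ be the $\Gamma$-invariant measure on $\mathcal C$ whose mass on large balls is asymptotic to their volume. In the nonlattice case $\Gamma=R^p$, there is one coset and $\ell_{\mathcal C}$ is Lebesgue measure.

ASSUMPTION C. Almost surely, $\sigma(u)$ is unique for $\ell_{\mathcal C}$-almost every $u$ and for $\ell_{\mathcal C+kg_0}$-almost every $u$.

This holds if $\Gamma=R^p$, because the convex conjugate of $V$ is differentiable almost everywhere. It holds if $A-A_\Sigma$ is nonsingular, because $V$ is then strictly convex. Regression quantiles are treated in Remark (c).

**THEOREM 2.2.** *Suppose Assumptions* A *and* B *hold.*

(a) *Let $n\to\infty$ along a sequence on which $-ng_0+\Gamma$ converges to a coset $\mathcal C$ satisfying Assumption* C. *Then $(n^{1/2}(\theta_n-\theta),J_n)$ converges in law to an independent pair. The first component is $N(0,D)$, and the law of the second, $J$, is given by*

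$$E\Phi(J)=\frac1{\det A}\,E\int\kappa(\sigma(u))\,\Phi(J(V,u))\,\ell_{\mathcal C}(du).\tag{2.5}$$

*Here $\kappa$ is any continuous probability density supported in the unit ball.*

(b) *If $A_\Sigma\ne0$, there is a unit vector $e$ such that $\liminf P(e^TJ_ne\le\epsilon)>0$ for every $\epsilon>0$. Assumption* C *is not needed for this.*

**COROLLARY 2.1.** *Under Assumptions* A *and* B, *$D_n$ is consistent if and only if $A_s=0$, and $J_n$ is consistent if and only if $A_\Sigma=0$.*

Examples follow the proofs. In the proofs we take $\theta=0$ and write $t=n^{-1/2}h$. The density of $N(0,W)$ is $\varphi_W$, the law of $X(t)$ is $P_t$, and $G_I(t)=\sum_{i\in I}g(X_i(t))$. Define $\pi_t$ as $\pi$ was defined, with $f(y+zt|z)$ in place of $f(y|z)$. By dominated convergence, $P_t\to P_0$ and $\pi_t\to\pi$ in total variation as $t\to0$.

The first two lemmas are under the hypotheses of Theorem 2.1. Fix $K>0$ and $0<\delta<1/2$, and let $I\subset\{1,\ldots,n\}$ have a complement $I^c$ of size $\lfloor\delta n\rfloor$.

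**LEMMA 2.1.** *There are $\epsilon_n\to0$ such that, for $|h|\le K$, the law of $G_{I^c}(t)$ dominates the measure with density*

$$x\mapsto n^{-p/2}\big[\varphi_{\delta B}(n^{-1/2}x-\delta Ah)-\epsilon_n\big]_+.$$

PROOF. By the law of large numbers there is an $m$ such that $\det\nabla^2H_m(0)>0$ with positive probability. By equivalence of the laws $P_t$, the same holds at every $t$.

Suppose a Lebesgue null set $N_0$ carried the law of $\nabla H_m(0)$. It would then carry the law of every $\nabla H_m(t)$. But (F4) gives

$$\int1\{\nabla H_m(t)\in N_0\}\det\nabla^2H_m(t)\,dt=0,$$

and taking expectations gives a contradiction. So the law of $\nabla H_m(0)$ has an absolutely continuous component.

By convergence in total variation, for small $t$ the law of $\nabla H_m(t)$ has the form $b\lambda_t+(1-b)\lambda_t'$. Here $b>0$ is fixed, $\lambda_t$ and $\lambda_t'$ are probabilities, and $\lambda_t$ has a uniformly bounded density on a fixed ball. Consequently $\hat\lambda_t$ is bounded in $L_2$ and $|\hat\lambda_t(\xi)|\le\exp\{-c\min(|\xi|^2,1)\}$.

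Group the terms of $G_{I^c}(t)$ into $r=\lfloor|I^c|/m\rfloor$ blocks of size $m$ and a remainder, and expand the convolution. Discard the terms with fewer than $br/2$ factors $\lambda_t$. Their total mass is exponentially small. What remains has Fourier transform at most $|\hat\lambda_t|^{br/2}$ in modulus.

After scaling by $n^{-1/2}$, along any sequence $h_n\to h$, this transform converges pointwise to that of $N(\delta Ah,\delta B)$. The bounds on $\hat\lambda_t$ make the convergence hold in $L_1$. Fourier inversion gives uniform convergence of the densities. ∎

For an ordered $p$-tuple $\mathbf i$ of distinct elements of $I$, let $P_t^{\mathbf i}$ be the following measure on $x=(x_i)_{i\in I}$. It is the product of $\pi_t$ on the coordinates in $\mathbf i$ and of $P_t$ on each other coordinate. On $|h|\le K$ define

$$m_n(dt,dx)=n^{-p/2}\sum_{\mathbf i}\Big[\varphi_{\delta B}\Big(n^{-1/2}\sum_{i\in I\setminus\mathbf i}g(x_i)+\delta Ah\Big)-\epsilon_n'\Big]_+P_t^{\mathbf i}(dx)\,dt,$$

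where $\epsilon_n'=\epsilon_n+Cn^{-1/2}$ with $C$ large enough.

**LEMMA 2.2.** *The mass of $m_n$ tends to $\beta=(1-\delta)^p\int_{|h|\le K}\varphi_D(h)dh$. Uniformly over Borel sets $\mathcal E$,*

$$m_n(\mathcal E)-o(1)\le P\{(\theta_n,(X_i(\theta_n))_{i\in I})\in\mathcal E\}\le m_n(\mathcal E)+1-\beta+o(1).\tag{2.6}$$

PROOF. There are $(1+o(1))(1-\delta)^pn^p$ tuples, and $dt=n^{-p/2}dh$. The mass of $\pi_t$ tends to $\det A$. By the central limit theorem, the mean of the bracket tends to $\varphi_B(Ah)=\varphi_D(h)/\det A$. This gives the first assertion. The upper bound in (2.6) follows from the lower bound for the complement of $\mathcal E$.

To prove the lower bound, fix $n>K^2$. Let $\rho_\eta$ be a mollification of $\rho$ at scale $\eta<1$. Form $H^\eta$ from $H_n$ by using $\rho_\eta$ for the observations in $I$ only. Let $u$ be independent of the sample and uniform on $B(0,\eta)$, with density $\kappa_\eta$. Let $\theta^\eta$ minimize $H^\eta(t)-u\cdot t$ over $|t|\le1$.

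If $|t|<1$, $\nabla H^\eta(t)=u$ and $\nabla^2H^\eta(t)$ is nonsingular, then $\theta^\eta=t$. So by (F4), for continuous $\Psi\ge0$ of compact support,

$$E\Psi(\theta^\eta,X_I(\theta^\eta))\ge\int_{|h|\le K}E\big[\Psi(t,X_I(t))\,\kappa_\eta(\nabla H^\eta(t))\det\nabla^2H^\eta(t)\big]dt.\tag{2.7}$$

Put $W_i=Z_i^T\nabla^2\rho_\eta(Y_i-Z_it)Z_i$. Dropping $I^c$, and then the tuples with a repeated index, gives

$$\det\nabla^2H^\eta(t)\ge\det\sum_{i\in I}W_i\ge\sum_{\mathbf i}\Delta(W_{i_1},\ldots,W_{i_p}).$$

After this substitution, the observations in $I^c$ occur in the integrand of (2.7) only through $\kappa_\eta$. Integrate them out by Lemma 2.1. In the term indexed by $\mathbf i$, the result is at least $n^{-p/2}$ times the bracket in the definition of $m_n$, with $\nabla\rho_\eta$ in place of $\psi$. Indeed $\varphi_{\delta B}$ is Lipschitz, and $u$ and the $p$ omitted scores move its argument by at most $(p+1)n^{-1/2}$.

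Now let $\eta\to0$. In the coordinates $\mathbf i$, the measures $\nabla^2\rho_\eta(y)dy$ converge vaguely to $\mu$. They are integrated against a function which is continuous with compact support in those variables. In the other coordinates, $\nabla\rho_\eta\to\psi$ almost everywhere. By dominated convergence, the lower bound tends to $\int\Psi\,dm_n$.

Along a subsequence, the sample and $\theta^\eta$ converge jointly in law to a sample and a point $\tilde\theta$ which minimizes its $H_n$ over $|t|\le1$. We have shown that the law of $(\tilde\theta,X_I(\tilde\theta))$ dominates $m_n$.

Let $\mathcal U$ be the set where $|t|<1$ and $\sum_{i\in I}z_i^TQ(y_i)z_i$ is nonsingular. If $(\tilde\theta,X_I(\tilde\theta))\in\mathcal U$, then $\tilde\theta$ is the unique global minimizer of $H_n$, because every summand would be affine along a segment of minimizers. In that case $\tilde\theta=\theta_n$. So the probability in (2.6) is at least $m_n(\mathcal E\cap\mathcal U)$.

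Finally, writing $\mathcal E_t$ for the section of $\mathcal E$ at $t$,

$$m_n(\mathcal E)\le C\max_{\mathbf i}\sup_{|h|\le K}P_t^{\mathbf i}(\mathcal E_t).\tag{2.8}$$

Since $A_{ac}$ is nonsingular, the weak law of large numbers gives $m_n(\mathcal U^c)\to0$. ∎

PROOF OF THEOREM 2.1. (a) Under $P_t^{\mathbf i}$, only the coordinates in $\mathbf i$ can fall in $N$, and the bracket in $m_n$ does not involve them. Also $\pi_t\to\pi$ in total variation. So the image of $m_n$ under the map to the configuration in $N$ is within $o(1)$ of $\beta$ times the claimed limit law. By (2.6), the process formed from the indices in $I$ is within $1-\beta+o(1)$ of that law.

Apply Lemma 2.2 again with a set $I'\supset I^c$ of the same size as $I$. The proportion of its tuples which meet $I^c$ is at most $2p\delta$. So the probability that a residual indexed by $I^c$ lies in $N$ is at most $2p\delta+1-\beta+o(1)$. Letting $\delta\to0$ and $K\to\infty$ proves the convergence. Formula (2.2) follows from the multilinearity of $\Delta$.

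(b) It suffices to treat each half of the sample, and each half lies in some $I$. Since $\beta$ can be taken arbitrarily close to one, (2.6) and (2.8) reduce the assertions to the corresponding ones under $P_t^{\mathbf i}$, uniformly in $\mathbf i$ and $|h|\le K$.

The terms $q(x_i)$, $i\in\mathbf i$, are bounded in measure, because $q$ is finite and $\pi_t\to\pi$ in total variation. The other terms are i.i.d. They are uniformly integrable since $f(y+zt|z)\le C\omega(y)$, and $\bar q(t)\to\bar q(0)$. This proves the first assertion.

For (2.3), the summands outside $\mathbf i$ are i.i.d. with mean $\bar q(t)-\bar q(0)$ and variance at most

$$CE\int|q(y-Zt,Z)-q(y,Z)|^2\omega(y)\,dy.$$

This tends to zero by continuity of translations in $L_2(\omega)$. The terms $q(X_i(0))$, $i\in\mathbf i$, remain. Under the true law, $\max_i|q(X_i(0))|\le\epsilon n^{1/2}$ with probability tending to one, for each $\epsilon>0$. Intersecting with this event before applying (2.6) disposes of them.

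(c) Apply (b) to the entries of $z^TQ(y)z$ and $gg^T$, and put $s=0$ in (2.2). ∎

From here on only Assumptions A and B are in force. For $x=(y,z)$ put

$$v_n(x;s)=n\{\rho(y-zs/n)-\rho(y)\}-g(x)\cdot s.$$

This is nonnegative and convex in $s$. For fixed $h$ let

$$V_n(s)=\sum_iv_n(X_i(t);s),\qquad U_n=-\sum_ig(X_i(t)).$$

Then $n(\theta_n-t)$ minimizes $V_n(s)-U_n\cdot s$.

**LEMMA 2.3.** *Fix $s_1,\ldots,s_m\in R^p$ and $\lambda\in R^m$. Put $w_n(x)=(v_n(x;s_j))_{j\le m}$ and $W=(V(s_j))_{j\le m}$. Then $E|w_n(X(t))|=O(n^{-1})$ and*

$$\exp\{nE(e^{i\lambda\cdot w_n(X(t))}-1)\}\to Ee^{i\lambda\cdot W}.$$

PROOF. Taylor's formula for $M$ gives $nEw_n(X(t))\to EW$. As the coordinates are nonnegative, this proves the first assertion.

Put $F(w)=e^{i\lambda\cdot w}-1-i\lambda\cdot w$, so that $|F(w)|\le C\min(|w|,|w|^2)$. By the formula for the characteristic function of a Poisson sum, it remains to show that

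$$nEF(w_n(X(t)))\to\int\!\!\int_0^\infty F\big(((a\cdot s_j-c)_+)_{j\le m}\big)\,dc\,\Pi(da).\tag{2.9}$$

Take $R>2\max|s_j|$ and put $b_n(y)=n^{d-1}\nu(B(y,R/n))$. By (F2), $|w_n(y,z)|\le Cb_n(y)$. By Fubini's theorem, with $0/0=0$, the left side of (2.9) equals

$$E\int\nu(dy)\int_{|x|<R}f(y+x/n+Zt|Z)\,\frac{F(w_n(y+x/n,Z))}{b_n(y+x/n)}\,dx,$$

where $x$ now ranges over $R^d$. The integrand is bounded by $C\omega(y)$, so we may take limits pointwise.

If $y\notin\Sigma$, then $\partial\rho$ is continuous at $y$. So $w_n(y+x/n,Z)\to0$, and the ratio tends to zero.

Suppose instead that $\partial\rho(y)$ is a segment with difference $\alpha\neq0$. The convex functions $n\{\rho(y+x/n)-\rho(y)\}$ converge locally uniformly to $(\alpha\cdot x)_+$ plus a linear function. So their subgradients converge off $\alpha^\perp$ and their Laplacians converge vaguely. For $|x|<R$ with $\alpha\cdot x\ne0$, it follows that

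$$v_n((y+x/n,Z);s)\to\big(\operatorname{sgn}(\alpha\cdot x)\,Z^T\alpha\cdot s-|\alpha\cdot x|\big)_+,$$

$$b_n(y+x/n)\to|\alpha|\,\mathcal H^{d-1}(\alpha^\perp\cap B(x,R)).$$

The last section has the same area as the section of $B(0,R)$ through $x$ parallel to $\alpha^\perp$. These areas cancel when we integrate over $x$ one section at a time. With $c=|\alpha\cdot x|$, the inner integral therefore tends to

$$f(y|Z)|\alpha|^{-2}\sum_\pm\int_0^\infty F\big(((\pm Z^T\alpha\cdot s_j-c)_+)_{j\le m}\big)\,dc.$$

The upper limit may be taken infinite because the integrand vanishes for $c\ge R|\alpha|$. By (F3) the two cases cover $\nu$-almost every $y$, and (2.9) follows. ∎

Fix a strictly positive Schwartz function $\chi$ on $R^p$ whose Fourier transform has compact support. Give convex functions the topology of locally uniform convergence.

**LEMMA 2.4.** *Suppose $-ng_0+\Gamma\to\mathcal C$. For fixed $h$, the finite measures*

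$$n^{p/2}\chi(u)P(V_n\in dv,\,U_n\in du)$$

*converge weakly to $\varphi_B(Ah)\chi(u)P(V\in dv)\,\ell_{\mathcal C}(du)$.*

PROOF. Put $W_n=(V_n(s_j))_{j\le m}$ and

$$\zeta_n(\xi)=E\exp\{i\lambda\cdot w_n(X(t))-i\xi\cdot g(X(t))\}.$$

Let $\chi_1(u)=\chi(u)e^{i\xi_1\cdot u}$ for a fixed $\xi_1$, and $\hat\chi_1(\xi)=\int\chi_1(u)e^{-i\xi\cdot u}du$. Then

$$n^{p/2}E[e^{i\lambda\cdot W_n}\chi_1(U_n)]=(2\pi)^{-p}n^{p/2}\int\hat\chi_1(\xi)\zeta_n(\xi)^n\,d\xi.\tag{2.10}$$

By Lemma 2.3, $\zeta_n$ is uniformly within $O(n^{-1})$ of the characteristic function of $-g(X(t))$. Hence $|\zeta_n(\xi)|^n\le Ce^{-cn|\xi|^2}$ near the origin. For fixed $\eta$,

$$\zeta_n(n^{-1/2}\eta)=Ee^{-in^{-1/2}\eta\cdot g(X(t))}+E(e^{i\lambda\cdot w_n(X(t))}-1)+O(n^{-3/2}),$$

and so

$$\zeta_n(n^{-1/2}\eta)^n\to e^{-i\eta\cdot Ah-\eta^TB\eta/2}\,Ee^{i\lambda\cdot W}.$$

The group $\Gamma^*=\{\xi:\xi\cdot\Gamma\subset2\pi\mathbb Z\}$ is discrete. Since $g(X(t))\in g_0+\Gamma$ almost surely, for $\xi_0\in\Gamma^*$ we have

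$$\zeta_n(\xi_0+\xi)^n=e^{-in\xi_0\cdot g_0}\zeta_n(\xi)^n.$$

On compact sets disjoint from $\Gamma^*$, $\zeta_n^n$ is exponentially small. This is because $\zeta_n$ converges uniformly to a characteristic function which has modulus one only on $\Gamma^*$. Hence, with $u_0\in\mathcal C$, (2.10) converges to

$$\varphi_B(Ah)\,Ee^{i\lambda\cdot W}\sum_{\xi_0\in\Gamma^*}\hat\chi_1(\xi_0)e^{i\xi_0\cdot u_0}.$$

By Poisson summation, the sum is $\int\chi_1\,d\ell_{\mathcal C}$. Lévy's continuity theorem now gives convergence of the finite dimensional distributions. For convex functions this implies weak convergence in the stated topology. ∎

PROOF OF THEOREM 2.2. We restrict throughout to the event that $H_n$ attains its minimum.

(a) We first show that, uniformly for bounded $h$ and $L\ge1$,

$$n^{p/2}P(|U_n|\le L)\le CL^p,\qquad n^{p/2}P(n|\theta_n-t|\le1,\ |U_n|>L)\le C/L.\tag{2.11}$$

Split the sample into halves $I_1,I_2$. The scores are bounded, and their covariance is uniformly nonsingular for small $t$. So the concentration inequality of Esseen (1968) gives

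$$\sup_xP(|G_{I_j}(t)-x|\le r)\le C(1+r)^pn^{-p/2}.$$

This proves the first bound.

Let $O_j$ be the sum over $i\in I_j$ of $\operatorname{diam}\partial\rho(B(Y_i-Z_it,2/n))$. Its terms are independent and lie in $[0,2]$, and by (F2) they have mean $O(n^{-1})$. So $O_j$ has bounded moments of every order.

If $n|\theta_n-t|\le1$, then $0\in\partial H_n(\theta_n)$ gives $|U_n|\le O_1+O_2$. On the second event in (2.11) there is thus a $j$ with $L<|U_n|\le2O_j$. Conditioning on the half $I_j$ bounds the probability of this by $Cn^{-p/2}E[(1+O_j)^p;\,O_j>L/2]$. This proves (2.11).

Next consider a deterministic sequence of samples for which $V_n\to V$, $U_n\to u$, and the empirical law of the scores $g(X_i(t))$ converges to the law of $g(X(0))$. Suppose that $V(s)/|s|\to\infty$, that $\sigma(u)$ is unique, and that $\sigma(u+T)$ is almost surely unique. We claim that

$$n(\theta_n-t)\to\sigma(u),\qquad J_n\to J(V,u).\tag{2.12}$$

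The first statement is the usual continuity of unique convex minimizers. For the second, $n(\theta_{n,S}-t)$ minimizes the convex function

$$V_n(s)-(U_n+G_S(t))\cdot s-\sum_{i\in S}v_n(X_i(t);s).\tag{2.13}$$

This vanishes at the origin and is at least $V_n(s)-(|U_n|+k)|s|$. So for large $n$ its minimizers lie in one fixed ball, for all $S$.

For uniformly random $S$, $G_S(t)$ converges in law to $T$. The last sum in (2.13) is nonnegative and convex, with mean $(k/n)V_n(s)$. It therefore tends to zero locally uniformly in probability. Hence $n(\theta_{n,S}-t)$ converges in law to $\sigma(u+T)$. By boundedness the covariances converge, which proves (2.12).

Let $\Phi(h,J)$ be bounded and continuous, and zero for large $|h|$. Since $\kappa$ integrates to one,

$$E\Phi(n^{1/2}\theta_n,J_n)=\int n^{p/2}E\big[\kappa(n(\theta_n-t))\,\Phi(n^{1/2}\theta_n,J_n)\big]\,dh.\tag{2.14}$$

The integrand vanishes outside a fixed ball and is bounded by (2.11). Fix $h$ and insert a continuous, compactly supported cutoff in $U_n$ which equals one for $|U_n|\le L$. By (2.11), this changes the integrand by at most $C/L$.

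The cutoff divided by $\chi$ is bounded and continuous, so we may work under the weighted measures of Lemma 2.4. The empirical law of the scores converges under these measures too, since by Hoeffding's inequality its deviations have exponentially small probability. By Assumption C and Fubini's theorem, the conditions on $(V,u)$ needed for (2.12) hold almost everywhere under the limit measure.

Apply Skorokhod's representation and then let $L\to\infty$. The integrand of (2.14) converges to

$$\varphi_B(Ah)\,E\int\kappa(\sigma(u))\,\Phi(h,J(V,u))\,\ell_{\mathcal C}(du).$$

Now use dominated convergence and $\varphi_B(Ah)=\varphi_D(h)/\det A$. Taking $\Phi$ to depend on $h$ alone and using (2.1) shows that (2.5) defines a probability law. Part (a) follows.

(b) Choose $a_0\ne0$ in the support of $\Pi$ and put $e=a_0/|a_0|$. Since $R^p/\Gamma$ is compact, it suffices to argue along subsequences on which $-ng_0+\Gamma$ converges to some $\mathcal C$.

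Choose $L$ with $\ell_{\mathcal C}(|u|<L)>0$. Then choose $R$ such that, with positive probability, $V(s)>(L+k)R$ for all $|s|=R$. Put

$$\mathcal K=\{s:|s|\le R,\ |e\cdot s|\le\epsilon^{1/2}\}.$$

The two boxes $\{|a\mp a_0|<\eta,\ c<\eta\}$ have positive intensity, which tends to zero with $\eta$. For small $\eta$, the inequality on $|s|=R$ therefore still has positive probability when the points in these boxes are removed from (2.4).

Independently of that event, each box contains at least $m$ points with positive probability, for any $m$. On the flat faces of $\mathcal K$ these points contribute at least $m\{|a_0|\epsilon^{1/2}-\eta(R+1)\}$ to $V$. Taking $\eta$ small and then $m$ large, we find that the open set

$$\mathcal O=\{(v,u):|u|<L,\ v(s)>(L+k)|s|\text{ on }\partial\mathcal K\}$$

has positive limit measure in Lemma 2.4.

If $(V_n,U_n)\in\mathcal O$, then (2.13) and convexity put $n(\theta_n-t)$ and every $n(\theta_{n,S}-t)$ in $\mathcal K$. In particular $e^TJ_ne\le\epsilon$. For a given sample, the set of such $t$ has volume at most $n^{-p}\operatorname{vol}\mathcal K$. Hence

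$$\operatorname{vol}(\mathcal K)\,P(e^TJ_ne\le\epsilon)\ge\int n^{p/2}P\{(V_n,U_n)\in\mathcal O\}\,dh.$$

By Lemma 2.4 and Fatou's lemma, the right side has a positive lower limit. ∎

PROOF OF COROLLARY 2.1. If $A_s=0$, then Theorem 2.1 applies and $D_{ac}=D$. If $A_s\ne0$ and $A_{ac}$ is nonsingular, then $\det D_{ac}>\det D$. Suppose finally that $A_{ac}v=0$ with $v\ne0$. For almost every $z$ we have $Q(y)zv=0$ for almost all $y$, and hence for all regular $y$. So $A_n$ is almost surely singular and $D_n$ is undefined.

If $A_\Sigma=0$, then $\sigma(u)=A^{-1}u$ and $J(V,u)=D$. Theorem 2.2(a) and the compactness of $R^p/\Gamma$ give consistency. The converse is Theorem 2.2(b). ∎

*Remarks.* (a) If $EZZ^T$ is nonsingular, Corollary 2.1 is a statement about the loss alone. The plug in estimate is consistent exactly when $\mu$ is absolutely continuous, and the jackknife exactly when $\mathcal H^{d-1}(\Sigma)=0$. The Euclidean norm meets both conditions for $d\ge2$ and neither for $d=1$, which accounts for the contrast noticed by Bose and Chaudhuri (1993). If $d=1$ and $\psi$ is continuous with a nonzero singular component, the jackknife is consistent and the plug in estimate is not.

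(b) By (2.2), $K_n$ is asymptotically a sum of $p$ independent Bernoulli variables whose means are the eigenvalues of $A^{-1}A_s$. By Alberti (1993), the singular part of $\mu$ has rank one. So on the singular set, $\Lambda(dx)=b(x)b(x)^T\operatorname{tr}\Lambda(dx)$ for a vector function $b$. The generating functional of the singular pivots is

$$E\prod(1-\Phi(x))=\det\Big(I-A^{-1}\int\Phi\,bb^T\,d\operatorname{tr}\Lambda\Big),$$

where the integral is over the singular set. They thus form a determinantal process with kernel $b(x)^TA^{-1}b(x')$.

For example, take $Z=I$, $d\ge2$, $\rho(y)=(|y|-r)_+$ with $r>0$, and spherical errors whose length $R$ has density $f_R$. Put

$$\beta_r=\frac{f_R(r)}{f_R(r)+(d-1)E[R^{-1};R>r]}.$$

The number of observations at distance exactly $r$ from $\theta_n$ is asymptotically binomial $(d,\beta_r)$, and $D_n\to(1-\beta_r)^{-2}D$.

(c) Consider the $\tau$th regression quantile with $Z=(1,x^T)$, where $p\ge2$ and $x$ has a density. Then $\Pi$ is the sum of the finite measure $f(0|z)P_Z(dz)$ and its reflection, $V$ is piecewise linear, and $\Gamma=\mathbb Z\times R^{p-1}$.

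Assumption C holds for every coset. Indeed, suppose there is a segment of minimizers. Then $u$ lies in a finite sum of the $a_l$ plus the span of the normals of the hyperplanes containing that segment. There are countably many such affine subspaces. Each is proper, and is either a point or has a direction with nonzero first coordinate. So each is null for $\ell_{\mathcal C}$. Thus (2.5) gives the limit law of the jackknife whenever $n\tau$ converges modulo one.

For an ordinary quantile, take $p=k=1$ and let $n\tau$ converge modulo one to a value other than $0$ and $\tau$. Then $\sigma(u+T)$ takes two adjacent points of a Poisson process of rate $f(0)$, with probabilities $\tau$ and $1-\tau$. Formula (2.5) reduces to the classical law $D(\chi_2^2/2)^2$.

(d) In Theorem 2.1, suppose also that $f$ is continuously differentiable in $y$ with $|\nabla_yf|\le C\omega$. Then $\bar q$ is differentiable. By (2.1) and (2.3), $n^{1/2}(D_n-D_{ac})$ is asymptotically normal whenever $\int|Q|^2\omega<\infty$. No continuity of $Q$ and no splitting of the sample is needed. For the $L_1$ median this covers $d\ge3$, without the higher inverse moments called for in Remark (c) of Bose (1995).

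(e) The results concern convergence in probability and in law, and give no almost sure rates. Theorem 2.1 does not cover singular $A_{ac}$. When Assumption C fails, we prove that the jackknife is inconsistent but do not identify a limit law.

## References

Alberti, G. (1993). Rank one property for derivatives of functions with bounded variation, *Proc. Roy. Soc. Edinburgh Sect. A*, **123**, 239–274.

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press.

Ambrosio, L., Gigli, N. and Savaré, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser.

Anderson, R. D. and Klee, V. L. (1952). Convex functions and upper semi-continuous collections, *Duke Math. J.*, **19**, 349–357.

Bose, A. (1995). Estimating the asymptotic dispersion of the $L_1$ median, *Ann. Inst. Statist. Math.*, **47**, 267–271.

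Bose, A. and Chaudhuri, P. (1993). On the dispersion of multivariate median, *Ann. Inst. Statist. Math.*, **45**, 541–550.

Breiman, L. (1968). *Probability*, Addison-Wesley.

Efron, B. (1982). *The Jackknife, the Bootstrap and Other Resampling Plans*, SIAM.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables, *Z. Wahrsch. Verw. Gebiete*, **9**, 290–308.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*, CRC Press.

Haberman, S. J. (1989). Concavity and estimation, *Ann. Statist.*, **17**, 1631–1661.

Knight, K. (2008). Asymptotics of the regression quantile basic solution under misspecification, *Appl. Math.*, **53**, 223–234.

Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica*, **46**, 33–50.

Martin, M. A. (1990). On using the jackknife to estimate quantile variance, *Canad. J. Statist.*, **18**, 149–153.

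Möttönen, J., Nordhausen, K. and Oja, H. (2010). Asymptotic theory of the spatial median, *IMS Collections*, **7**, 182–193.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization, *Ann. Statist.*, **20**, 1514–1533.

Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife, *Ann. Statist.*, **21**, 61–75.

Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation, *Ann. Statist.*, **17**, 1176–1197.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators, *Ann. Statist.*, **18**, 779–789.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions, *Ann. Math. Statist.*, **36**, 546–551.
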